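# A TAP Barrier Bound for Langevin Dynamics in Mixed Spherical Spin Glasses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the relaxation time of Langevin dynamics for spherical spin glasses with a polynomial mixture $\xi$ of degree at least three and no external field. At every temperature, its exponential rate is at least the largest rise of Subag's TAP free energy, viewed as a function of the squared radius. No parity or replica-symmetry-breaking assumption is needed. At low temperature this gives a variational lower bound $E_0-E_\star$ on the Arrhenius constant, which is positive unless $(\xi'')^{-1/2}$ is finite and concave on $[0,1]$. For every even mixture whose ground-state constant $E_0$ exceeds its index-one threshold $E_1$, we also prove that the Arrhenius constant is strictly larger than $E_0-E_1$. The aggregate Eyring–Kramers bound of Badiei Khuzani is therefore never sharp at leading order in $\beta$. A companion upper bound determines the constant up to an additive $O_K(1)$ for normalized mixtures with degrees in $[p,Kp]$. The exact constant remains open.

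## 1. Introduction

At low temperature, Langevin dynamics for a spherical spin glass can need a time exponential in the dimension $N$ to relax. The problem is to express the exponent in terms of the landscape.

Badiei Khuzani [BK26] studies even mixtures with degrees at least four whose landscape thresholds satisfy $E_0>E_1>E_2$. Here $-NE_0$ is the ground-state energy, and $-NE_k$ is the level below which the annealed complexity excludes saddles of index $k$. The main theorem of that paper sums Eyring–Kramers conductances over the lowest index-one saddles. For large $\beta$ it gives a lower bound on the exponent of size
$$\beta(E_0-E_1)+O(\log\beta).$$
It leaves open whether the deep wells communicate near the level $-NE_1$.

We show that they do not, and we give a different bottleneck that is available for all mixtures.

**Contributions.**

- Theorem 1 bounds the exponent from below by the largest rise of the TAP profile. It holds at every temperature, and it allows odd terms, quadratic terms and any pattern of replica symmetry breaking. For the mixed example $0.9t^4+0.1t^{12}$ of [BK26], it adds more than $0.041$ to an Arrhenius constant that was at most $0.0022$.
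- Theorem 2 shows that the constant $E_0-E_1$ can be strictly increased for *every* mixture covered by [BK26]. The exponent thus improves by a term linear in $\beta$.
- Theorem 3 gives a low-temperature upper bound for all mixtures. It also gives a lower bound that matches it to first order when the degrees are large and comparable.

### 1.1. Related work

**Spectral gaps.** Gheissari and Jagannath [GJ19] proved that the gap of the pure model is exponentially small at low temperature, using Subag's estimates for bands around deep minima [Su17]. Ben Arous and Jagannath derived gap bounds from two-replica free energy barriers [BJ18]. For pure models they also derived such bounds from TAP states [BJ24].

In a pure model, the bottleneck in Theorem 1 is again a band around a deep minimum, as in those papers and in the construction of Franz and Parisi [FP95]. Mixtures raise two further difficulties. Their bands carry an effective external field, and their ground states need not be typical critical points. Sections 4 and 5 deal with these.

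**TAP free energy and landscapes.** The profile used here is due to Subag [Su18], who proved that its supremum is the free energy. Our construction in Section 4 follows Huang and Sellke [HS23] in cutting the model into one-step and full-RSB pieces. They also use the idea that bands around typical points behave as in a planted model.

Complexity thresholds come from [ABČ13, AB13]. Barriers between near-ground states of one-step models appear in [AC18], and saddles near a given minimum are studied by physics methods in [RBC19].

**Other tools.** The link between the gap and the critical depth is due to Holley, Kusuoka and Stroock [HKS89]; we need a version uniform in $N$. Section 7 uses Subag's Hessian ascent [Su21] and the binary-tree renormalization familiar from dependent percolation [Sz12].

## 2. Notation and landscape preliminaries

### 2.1. The model

A *mixture* is a polynomial $\xi(t)=\sum_{p\ge2}\gamma_p^2t^p$ of degree at least three. The Hamiltonian $H_N$ on the sphere of radius $\sqrt N$ has covariance $N\xi(\sigma\cdot\sigma'/N)$. We rescale and change sign:
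$$h(x)=-\frac{H_N(\sqrt N x)}N,\qquad \mathbb E\,h(x)h(y)=\frac{\xi(x\cdot y)}N .$$
Thus $h$ is a random polynomial on $\mathbb R^N$, and wells are its *maxima* on the unit sphere $\mathbb S$.

Let $\mathrm{vol}$ be the uniform probability measure on $\mathbb S$, and let $\pi=Z^{-1}e^{\beta Nh}\,\mathrm{vol}$. The spectral gap and the relaxation exponent are
$$\gamma_{N,\beta}=\inf_\varphi\frac{N^{-1}\int|\nabla_{\rm sp}\varphi|^2\,d\pi}{\operatorname{Var}_\pi\varphi},\qquad \mathcal R_{N,\beta}=-\frac1N\log\gamma_{N,\beta}.$$

Limits of random variables as $N\to\infty$ are taken in probability, and "w.h.p." means with probability tending to one. Constants $C$ depend only on $\xi$ unless stated otherwise.

There is $L\ge1$ such that $h$ and its first three derivatives have operator norm at most $L$ on the unit ball, with probability $1-e^{-cN}$ [HS23, Proposition 2.12]. Call this event $\mathcal D$. Almost surely, $h$ is Morse on $\mathbb S$.

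### 2.2. Bands and their free energies

For $0\le a<b\le1$ and $f\ge0$, set
$$G(a,b;f)=\min_\zeta\frac12\Big[f^2\zeta(a)+\int_a^b\Big(\xi''\zeta+\frac1\zeta\Big)dt\Big].\tag{1}$$
The minimum is over positive, continuous, concave, nonincreasing functions on $[a,b]$. Set $G(b,b;f)=0$. For $a<1$, set
$$T_\beta(a;f)=\inf_\zeta\frac12\Big[\beta^2f^2\zeta(a)+\int_a^1\Big(\beta^2\xi''\zeta+\frac1\zeta-\frac1{1-t}\Big)dt+\log(1-a)\Big].\tag{2}$$
Here $\zeta$ is continuous, concave and nonincreasing on $[a,1]$, and equals $1-t$ near $1$. We omit $f$ when it is zero.

For a subspace $V$, a point $u\in V$ and $z\in V^\perp$, write
$$R_V(u,z)=h(u+z)-h(u)-\nabla h(u)\cdot z .$$
If $V$ is deterministic and $|u|^2=a$, then $R_V(u,\cdot)$ has covariance $N^{-1}\xi_a(z\cdot z')$, where
$$\xi_a(s)=\xi(a+s)-\xi(a)-\xi'(a)s .$$

Fix $\dim V$, and let $w\in V^\perp$ be deterministic with $|w|=f$. After rescaling, the Crisanti–Sommers formula [Ta06, Ch13] and its zero-temperature form [CS17, JT17] state that
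$$\max_{|z|^2=b-a}\big\{w\cdot z+R_V(u,z)\big\}\to G(a,b;f),\tag{3}$$
$$\frac12\log(1-a)+\frac1N\log\operatorname*{avg}_{|z|^2=1-a}e^{\beta N(w\cdot z+R_V(u,z))}\to T_\beta(a;f).\tag{4}$$

The left sides are Lipschitz in $f$, with constants $1$ and $\beta$, so the same holds for $G$ and $T_\beta$. The derivative bounds give continuity in the other arguments. By Gaussian concentration, a fixed deviation in (3) or (4) has exponentially small probability, uniformly for bounded $f$.

In particular, the ground-state constant is $E_0=E_0(\xi)=G(0,1)$, and the free energy is $F(\beta)=T_\beta(0)$.

We also use the following optimality criterion [CS17, Theorem 2]. Write $\zeta(t)=\zeta(a)-\int(t-s)_+\,\rho(ds)$ with $\rho\ge0$, and put
$$\phi=\xi''-\zeta^{-2},\qquad \psi(s)=\int_s^b(t-s)\phi(t)\,dt .$$
Then $\zeta$ is the minimizer for $G(a,b)$ if and only if
$$\int_a^b\phi=0,\qquad \psi\le0\ \text{on }[a,b],\qquad \psi=0\ \text{on }\operatorname{supp}\rho.\tag{5}$$

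### 2.3. Complexity functionals

A mixture or one of its derivatives, written without an argument outside an integral, is evaluated at $1$. Suppose $\xi(1)=1$, and put $v^2=\xi'+\xi''-(\xi')^2$. With $\rho_{\rm sc}$ the semicircle law on $[-2,2]$, define
$$I(E,\mu)=\frac{E^2}2+\frac{(\mu-\xi'E)^2}{2v^2},\qquad \Omega_\xi(\mu)=\int\log\big|\mu-\sqrt{\xi''}\,t\big|\,\rho_{\rm sc}(dt).$$
For a pure model $v=0$. The second term of $I$ is then $0$ on the line $\mu=\xi'E$ and $+\infty$ off it.

Let $J(\mu)=0$ for $\mu\le2\sqrt{\xi''}$, and $J(\mu)=\sinh\theta\cosh\theta-\theta$ for $\mu=2\sqrt{\xi''}\cosh\theta$ with $\theta\ge0$. For $j=0,1$, set
$$\Theta_j(E,\mu)=\tfrac12-\tfrac12\log\xi'-I(E,\mu)+\Omega_\xi(\mu)-jJ(\mu).$$
The index-one threshold of [BK26] is $E_1=\sup\{E:\sup_\mu\Theta_1(E,\mu)\ge0\}$.

## 3. Main results

Define the TAP profile and its largest rise by
$$\mathcal F_\beta(q)=\beta G(0,q)+T_\beta(q),\qquad \mathcal B(\beta)=\sup_{0<q<b<1}\big[\mathcal F_\beta(b)-\mathcal F_\beta(q)\big]\ \ge0 .$$
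Also set
$$E_\star=\min_{0\le q\le1}\big[G(0,q)+G(q,1)\big].$$

**Theorem 1 (TAP barrier bound).** *For every mixture and every $\beta>0$,*
$$\liminf_{N\to\infty}\mathcal R_{N,\beta}\ \ge\ \mathcal B(\beta)\ \ge\ \beta(E_0-E_\star)-C .$$
*Moreover $E_\star<E_0$ unless $\xi''(t)^{-1/2}$ is finite and concave on $[0,1]$, in which case $E_\star=E_0$. In particular, $E_\star<E_0$ whenever $\gamma_2=0$.*

**Theorem 2 (Strict improvement of the index-one bound).** *Let $\xi$ be an even mixture with $\xi(1)=1$ and $E_0>E_1$. There is $\eta=\eta(\xi)>0$ such that, for every $\beta\ge2$,*
$$\liminf_{N\to\infty}\mathcal R_{N,\beta}\ \ge\ \beta(E_0-E_1+\eta)-C\log\beta .$$

For the upper bound, let $\xi^{[q]}(t)=\sum_p\gamma_p^2(1-q^{p/2})^2t^p$ and
$$\Gamma^+=\max_{0\le q\le1}\Big[E_0(\xi^{[q]})-\int_q^1\sqrt{\xi''}\,dt\Big].$$
Formula (1) shows that $\Gamma^+\le E_0$.

**Theorem 3 (Two-sided low-temperature bounds).** *Let $\beta\ge2$.*

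*(i) For every mixture, $\limsup_N\mathcal R_{N,\beta}\le\beta\Gamma^++C\log\beta$.*

*(ii) There is an absolute constant $C_0$ such that, if $\xi(1)=1$ and all degrees of $\xi$ lie in $[p,P]$, then*
$$\liminf_{N\to\infty}\mathcal R_{N,\beta}\ \ge\ \beta\Big(E_0-C_0\sqrt{\log(2P/p)}\Big)-C\log\beta .$$

In (ii), Sudakov's minoration gives $E_0\ge c\sqrt{\log p}$ with an absolute $c>0$. The ratio of the two Arrhenius constants therefore tends to one as $p\to\infty$ with $P/p$ bounded.

**Remark 4 (Comparison with [BK26]).** Since $F(\beta)\le\beta E_0$, the right side of the main theorem of [BK26] is at most $\beta(E_0-E_1)+O(\log\beta)$. The hypotheses of Theorem 2 are weaker than the ones made there. For every mixture covered by that theorem, Theorem 2 is thus stronger by $\eta\beta-O(\log\beta)$. By Proposition 9 below, all our Arrhenius bounds also hold when $\beta\to\infty$ is taken before $N\to\infty$.

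### 3.1. Reading the theorems

The bound $E_0-E_\star$ is easy to evaluate. Put $\nu(t)=\xi_a((b-a)t)$. Affine test functions in (1) give, for every $c>0$,
$$G(a,b)\le\Big[(\nu'+c\,\nu)\frac{\log(1+c)}c\Big]^{1/2}.\tag{6}$$

**A mixed example.** Take $\xi=0.9t^4+0.1t^{12}$, for which [BK26] computes $E_1=1.86935$. Use (6) with $c=4$ on $[0,\frac13]$ and $c=3$ on $[\frac13,1]$. This gives
$$E_\star\le0.1892+1.6387=1.8279 ,$$
so $E_1-E_\star>0.041$. By contrast, (6) with $c=6$ on $[0,1]$ gives $E_0-E_1\le0.0022$.

**Pure models.** For $\xi=t^p$ we have $G(0,q)=q^{p/2}E_0$ and $\Gamma^+=E_0-2\sqrt{(p-1)/p}$. The known values of $E_0$ [ABČ13], with (6) on $[q,1]$, give the following.

| $p$ | $E_0$ | $(q,c)$ | constant in [BK26] | Theorem 1 | Theorem 3(i) |
|---|---|---|---|---|---|
| 3 | 1.6570 | $(1/5,\,1)$ | not covered | $\ge0.0193$ | $\le0.0241$ |
| 4 | 1.7941 | $(1/3,\,3/2)$ | $0.0108$ | $\ge0.0509$ | $\le0.0621$ |

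## 4. Typical frames through near-ground states

Formulas (3) and (4) concern deterministic subspaces. This section constructs a random subspace that contains a near-ground state and for which they remain valid.

Let $\nu$ be a polynomial with nonnegative coefficients and $\nu''>0$. Constant and linear terms are allowed. For $y\ge0$ and $0<\ell\le(\nu'')^{-1/2}$, put
$$K_\nu(y,\ell)=\tfrac12\big[y^2\nu+2y\ell\nu'+\ell^2\nu'-1-\log(\ell^2\nu')\big].$$

**Lemma 5 (Marked upper tail).** *Fix $k$. Let $g$ be a centered Gaussian polynomial on $\mathbb R^{N-k}$ with covariance $\nu(z\cdot z')/N$, depending linearly on a finite-dimensional Gaussian disorder. Let $\mathcal A(z)$ be jointly measurable events. Suppose that, for some $\kappa\ge0$ and every unit $z$, the conditional probability of $\mathcal A(z)$ given any value of $(g(z),\nabla g(z))$ is at most $e^{-\kappa N}$. Then, for every $U$,*
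$$\limsup_N\frac1N\log\mathbb P\big(\text{some maximizer $z$ of $g$ on the unit sphere has }g(z)\ge U\text{ and }\mathcal A(z)\big)\le K_\nu(y,\ell)-yU-\kappa,$$
*uniformly in the choice of the events.*

The proof is in Appendix A.

Call $\nu$ *tight* if $K_\nu(y,\ell)=yG_\nu$ for some admissible $(y,\ell)$, where $G_\nu$ is the limit of $\max g$. A purely quadratic $\nu$ is tight: take $y=0$ and $\ell=(\nu'')^{-1/2}$. In that case $G_\nu=\sqrt{\nu''}$.

**Lemma 6 (Partition).** *Fix $b\in(0,1)$. For all small $\delta>0$ there is a partition $0=a_0<\dots<a_k=b$ with $\sum_jG(a_j,a_{j+1})=G(0,b)$, in which each interval $[a,a+d]$ has one of two types:*

*(a) $\nu(t)=\xi_a(dt)$ is tight;*

*(b) $d\le\delta$ and $\xi''(a)>0$.*

*Proof.* Let $\zeta$ be the minimizer for $G(0,b)$, and let $S=\{\psi=0\}$, in the notation of (5). Then $b\in S$. Also $\psi'(s)=-\int_s^b\phi$ vanishes at $0$, at $b$, and at interior points of $S$, which are maxima of $\psi$.

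We claim that $0\in S$. Otherwise let $s_0=\min S>0$. On $[0,s_0]$ the function $\zeta$ is constant, so $\phi$ is nondecreasing there, with integral zero. This gives $\psi(0)=\int_0^{s_0}t\phi\ge0$, a contradiction.

For $a<a'$ in $S$, the restriction of $\zeta$ to $[a,a']$ again satisfies (5). Hence $G$ is additive over partitions with points in $S$.

Suppose in addition that $(a,a')$ misses $S$, and let $d=a'-a$. Then
$$\zeta(a+dt)=d\,\big(\ell+y(1-t)\big)$$
for some $\ell>0$ and $y\ge0$. The identity $\int_a^{a'}\phi=0$ reads $\nu'\ell(\ell+y)=1$. The inequality $\psi\le0$ near $a'$ gives $\phi(a')\le0$, that is, $\ell^2\nu''\le1$. Therefore
$$K_\nu(y,\ell)=\tfrac12\big[y^2\nu+y\ell\nu'+\log(1+y/\ell)\big]=y\,G(a,a'),$$
and the interval has type (a).

Now take $a_{j+1}$ to be the largest point of $S\cap(a_j,a_j+\delta]$ if this set is nonempty, and the next point of $S$ otherwise. The procedure reaches $b$ in finitely many steps. If $\xi''(0)=0$, then $\psi''(0)<0$, so $0$ is isolated in $S$. The first interval then has type (a) for small $\delta$. ∎

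Let $\mathbf v$ be an orthonormal frame with span $V$. Its *jet* is $\mathcal J_V=(h(u),\nabla h(u))_{u\in V}$. In coordinates adapted to $V\oplus V^\perp$, the jet consists of the monomials of $h$ of degree at most one in the $V^\perp$ variables. The remainder $R_V$ consists of all the others. For deterministic $V$, the two are independent.

A jointly measurable family of events $\mathcal A_N(\mathbf v)$ is *rare* if, for some $c>0$,
$$\mathbb P\big(\mathcal A_N(\mathbf v)\mid\mathcal J_V\big)\le e^{-cN}$$
for all large $N$, all frames $\mathbf v$ and all values of the jet. A frame $\mathbf e$ that depends on $h$ is *typical* if $\mathbb P(\mathcal A_N(\mathbf e))\to0$ for every rare family.

**Proposition 7.** *For $b\in(0,1)$ and $\varepsilon>0$, there is a typical frame, of size independent of $N$, whose span contains a point $u_*$ with $|u_*|^2=b$ and, w.h.p., $h(u_*)\ge G(0,b)-\varepsilon$.*

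*Proof.* Take the partition of Lemma 6, with lengths $d_j=a_j-a_{j-1}$. We add one vector per interval, starting from the empty frame, which is typical.

Suppose a typical $j$-frame $\mathbf e$ has been built. For any $j$-frame $\mathbf v$, put $u=\sum_{i\le j}\sqrt{d_i}\,v_i$ and $d=d_{j+1}$. Define $g$ on $V^\perp$ as follows.

- For an interval of type (a), $g(z)=R_V(u,\sqrt d\,z)$.
- For an interval of type (b), $g$ is the quadratic part of this polynomial.

In both cases $g$ is independent of $\mathcal J_V$, and its covariance polynomial $\nu$ is tight. Let $z(\mathbf v)$ be a measurably chosen maximizer of $g$ on the unit sphere of $V^\perp$. Set $e_{j+1}=z(\mathbf e)$.

*The extended frame is typical.* Let $\mathcal A_N(\mathbf v,z)$ be a rare family of $(j+1)$-frame events, with constant $c$. Fix $\mathbf v$ and $\mathcal J_V$. The jet of $V\oplus\mathbb Rz$ determines $\mathcal J_V$, $g(z)$ and $\nabla g(z)$. So the hypothesis of Lemma 5 holds with $\kappa=c$.

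Choose $\tau>0$ with $y\tau\le c/2$, and take $U=G_\nu-\tau$. Tightness and Lemma 5 give, for large $N$,
$$\mathbb P\big(\mathcal A_N(\mathbf v,z(\mathbf v))\mid\mathcal J_V\big)\le e^{-cN/3}+\mathbb P(\max g<G_\nu-\tau).$$
The last term is exponentially small. Thus $\mathcal A_N(\mathbf v,z(\mathbf v))$ is a rare family of $j$-frame events, and typicality of $\mathbf e$ proves the claim.

*The energy increment.* The maximizer of $g$ is almost surely unique up to sign [KP90, Lemma 2.6]. Given $\mathcal J_V$, the line it spans is therefore uniformly distributed. For each $\tau>0$, the events
$$\big\{|\nabla h(u)|\le L,\ |\nabla h(u)\cdot z(\mathbf v)|>\tau\big\}\qquad\text{and}\qquad\{\max g<G_\nu-\tau\}$$
are rare.

Hence a step of type (a) increases $h$ by at least $G(a_j,a_{j+1})-o(1)$. On $\mathcal D$, a step of type (b) increases it by at least
$$d\sqrt{\xi''(a_j)}-Ld^{3/2}-o(1).$$
A constant $\zeta$ in (1) shows that $G(a_j,a_{j+1})\le d\sqrt{\xi''(a_{j+1})}$.

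Summing over the steps, $u_*=\sum_j\sqrt{d_j}\,e_j$ satisfies
$$h(u_*)\ge G(0,b)-\delta\sqrt{\xi''(1)}-L\sqrt\delta-o(1).$$
Choose $\delta$ small. ∎

## 5. The separating surface: proof of Theorem 1

Fix $0<q<b<1$, $\beta>0$ and a small $\varepsilon>0$. Let $V$, of dimension $k$, and $u_*$ be given by Proposition 7. Terms $O(\varepsilon)$ below have constants depending only on $\beta$.

For $u\in V$ with $a=|u|^2<1$, put $f(u)=|P_{V^\perp}\nabla h(u)|$ and
$$\Psi(u)=\frac12\log(1-a)+\frac1N\log\operatorname*{avg}_{z\perp V,\ |z|^2=1-a}e^{\beta Nh(u+z)} .$$
The image of $e^{\beta Nh}\,\mathrm{vol}$ under $P_V$ has density
$$c_{N,k}\,(1-a)^{-(k+2)/2}e^{N\Psi(u)},\qquad c_{N,k}=e^{o(N)}.\tag{7}$$

### 5.1. Uniform band estimates

Fix the coordinates of $u$ in the frame. The event that $f(u)\le L$ and that (3) or (4), with $w=P_{V^\perp}\nabla h(u)$, fails by a fixed amount is rare.

Apply typicality at the points of a finite net in $\mathbb R^k$, and extend by equicontinuity on $\mathcal D$. We obtain, w.h.p. and simultaneously for all $u\in V$,
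$$\big|\Psi(u)-\beta h(u)-T_\beta(a;f(u))\big|\le\varepsilon\qquad\text{if }a\le\tfrac{1+b}2,\tag{8}$$
$$h(u)+G(a,q;f(u))\le\max_{|x|^2=q}h(x)+\varepsilon\le G(0,q)+2\varepsilon\qquad\text{if }a\le q.\tag{9}$$

We have $\nabla h(0)=0$, and $T_\beta(a;f)$ is nondecreasing in $f$. So (8) gives
$$\Psi(0)\ge F(\beta)-\varepsilon,\qquad \Psi(u_*)\ge\mathcal F_\beta(b)-O(\varepsilon).\tag{10}$$

### 5.2. The critical field

Choose $\zeta$ within $\varepsilon$ of the infimum defining $T_\beta(q)$. Replacing $\zeta$ by $\min\{\zeta,(\beta^2\xi''(q))^{-1/2}\}$ keeps it admissible. It does not increase (2), because $\xi''$ is increasing. We may therefore assume that $\lambda=\beta\zeta(q)$ satisfies $\lambda^2\xi''(q)\le1$.

For $a\le q$, define $f_*(a)\ge0$ by
$$f_*(a)^2=\int_a^q\big(\lambda^{-2}-\xi''(t)\big)\,dt .$$
Note that $f_*(0)^2\ge q\xi''(q)-\xi'(q)>0$.

**Lemma 8.** *For $a\le q$, we have $T_\beta(a;f_*(a))\le\beta G(a,q;f_*(a))+T_\beta(q)+\varepsilon$.*

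*Proof.* Extend $\zeta$ to $[a,q]$ by the constant $\lambda/\beta$. The extension is admissible in (2), and it gives
$$T_\beta(a;f_*(a))\le\frac{\beta(q-a)}\lambda+T_\beta(q)+\varepsilon .$$

Next let $\tilde\zeta$ be admissible for $G(a,q;f_*(a))$. Since $1/\tilde\zeta\ge2/\lambda-\tilde\zeta/\lambda^2$, the functional in (1) is at least
$$\frac{q-a}\lambda+\frac12\int_a^q\big(\lambda^{-2}-\xi''(t)\big)\big(\tilde\zeta(a)-\tilde\zeta(t)\big)\,dt\ \ge\ \frac{q-a}\lambda .$$
Combining the two bounds proves the lemma. ∎

### 5.3. The trial function

Define
$$\Delta(u)=\begin{cases}f(u)^2-f_*(a)^2,&a\le q,\\ f(u)^2+a-q,&a>q,\end{cases}\qquad \varphi(x)=\min\Big\{1,\big(1+\varepsilon^{-2}\Delta(P_Vx)\big)_+\Big\}.$$
On $\mathcal D$, the function $\varphi$ is Lipschitz with a constant independent of $N$.

For small $\varepsilon$ we have $\Delta(0)<-2\varepsilon^2$, and $\Delta(u_*)\ge b-q>0$. So $\varphi=0$ when $P_Vx$ is within $1/N$ of $0$, and $\varphi=1$ when $P_Vx$ is within $1/N$ of $u_*$. The function $\Psi$ is Lipschitz near these points, uniformly in $N$, and $Z=e^{N(F(\beta)+o(1))}$. By (7) and (10),
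$$\operatorname{Var}_\pi\varphi\ge\pi(\varphi=0)\,\pi(\varphi=1)\ge e^{N(\mathcal F_\beta(b)-F(\beta)-O(\varepsilon))}.$$

The gradient of $\varphi$ is supported where $-\varepsilon^2\le\Delta(u)\le0$, with $u=P_Vx$. There $a\le q$ and $|f(u)-f_*(a)|\le\varepsilon$. Use (8), Lemma 8, the Lipschitz dependence on $f$, and then (9):
$$\Psi(u)\le\beta\big[h(u)+G(a,q;f(u))\big]+T_\beta(q)+O(\varepsilon)\le\mathcal F_\beta(q)+O(\varepsilon).$$
By (7),
$$\int|\nabla_{\rm sp}\varphi|^2d\pi\le e^{N(\mathcal F_\beta(q)-F(\beta)+O(\varepsilon))}.$$

Taking the quotient and letting $\varepsilon\to0$ gives $\liminf_N\mathcal R_{N,\beta}\ge\mathcal F_\beta(b)-\mathcal F_\beta(q)$. This proves the first inequality of Theorem 1.

### 5.4. The low-temperature form

Since $\mathcal B\ge0$, we may assume that $E_\star<E_0$ and that $\beta$ is large. Let $q\in(0,1)$ attain $E_\star$, and let $\zeta_0$ be the minimizer for $G(q,1)$.

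The function $\min\{\zeta_0/\beta,1-t\}$ is admissible in (2). Its two branches cross at a single point $\hat q$, and $1-\hat q\le\zeta_0(q)/\beta$. Hence
$$\mathcal F_\beta(q)\le\beta E_\star+\tfrac12\log\big(\zeta_0(q)/\beta\big).$$

Every admissible $\zeta$ in (2) satisfies $\zeta\le1-t$, so $T_\beta(b)\ge\frac12\log(1-b)$. The derivative bound gives $G(0,b)\ge E_0-L(1-b)$. At $b=1-1/\beta$ we get
$$\mathcal F_\beta(b)\ge\beta E_0-L-\tfrac12\log\beta .$$
Subtracting gives $\mathcal B(\beta)\ge\beta(E_0-E_\star)-C$.

Finally, let $\zeta$ be the minimizer for $G(0,1)$. Restricting it to $[0,q]$ and $[q,1]$ shows that $G(0,q)+G(q,1)\le E_0$. If equality holds for all $q$, every restriction is optimal. Then (5) gives $\int_0^q\phi=0$ for all $q$, so $(\xi'')^{-1/2}=\zeta$ is finite and concave.

Conversely, if $(\xi'')^{-1/2}$ is finite and concave, it minimizes the integrand of (1) pointwise on every interval. Then $E_\star=E_0$. ∎

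## 6. Critical depth and antipodal gates: proof of Theorem 2

Let $\hat h(x,y)$ be the largest $t$ such that $x$ and $y$ lie in one component of $\{h\ge t\}\cap\mathbb S$. Let $m$ be a global maximizer of $h$ on $\mathbb S$. The *critical depth* is
$$\Gamma_N=\max_{x\in\mathbb S}\big[h(x)-\hat h(x,m)\big].$$

**Proposition 9.** *On $\mathcal D$, for all $N\ge3$ and $\beta\ge2$,*
$$|\mathcal R_{N,\beta}-\beta\Gamma_N|\le C\log\beta .$$

*Proof.* Put $r=1/(L\beta)$, and write $\lesssim$ for inequalities up to factors $\beta^{CN}$. A cap of geodesic radius $r$ has volume $\gtrsim1$. On a cap of radius $O(r)$, the function $\beta h$ varies by $O(1)$. Consequently $Z\asymp e^{\beta Nh(m)}$ in the same sense.

*Lower bound on $\mathcal R$.* If $\beta\Gamma_N\le2$, the trial function $\operatorname{dist}(\cdot,m)$ has variance $\gtrsim1$, which suffices.

Otherwise let $x$ attain $\Gamma_N$, and put $t=\hat h(x,m)$. The component of $\{h>t\}$ containing $x$ does not contain $m$. Take $\varphi=\min\{1,\beta(h-t)\}$ on this component and $\varphi=0$ elsewhere. Then $\varphi=1$ on the $r$-cap at $x$, and $\varphi=0$ on the $r$-cap at $m$. So its variance is $\gtrsim e^{\beta Nh(x)}/Z$, while its Dirichlet energy is $\lesssim e^{\beta Nt}/Z$.

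*Upper bound on $\mathcal R$.* Take a maximal $r$-separated set $\{z_i\}$, which has $\lesssim1$ points. Let $B_i$ be the cap of radius $3r$ at $z_i$. These caps are geodesically convex. The uniform measure on each therefore satisfies a Poincaré inequality with constant at most one.

Fix $i,j$, and put $t=\min\{h(z_i),h(z_j)\}$. Then $\hat h(z_i,z_j)\ge t-\Gamma_N$. Cover the connected set joining $z_i$ and $z_j$ at this level by closed $r$-caps centered at net points. This yields a chain of $\lesssim1$ caps $B_l$ from $B_i$ to $B_j$. Consecutive caps overlap in volume $\gtrsim1$, and $h\ge t-\Gamma_N-C/\beta$ on each of them.

Compare the means of $\varphi$ on consecutive caps, using the Poincaré inequalities. This gives
$$\iint_{B_i\times B_j}(\varphi(x)-\varphi(y))^2\,d\mathrm{vol}\,d\mathrm{vol}\lesssim\max_l\int_{B_l}|\nabla_{\rm sp}\varphi|^2d\mathrm{vol}\lesssim Ze^{-\beta N(t-\Gamma_N)}\int|\nabla_{\rm sp}\varphi|^2d\pi .$$
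The density of $\pi\otimes\pi$ on $B_i\times B_j$ is $\lesssim e^{\beta Nt}/Z$. Summing over $i,j$ gives $\operatorname{Var}_\pi\varphi\lesssim e^{\beta N\Gamma_N}\int|\nabla_{\rm sp}\varphi|^2d\pi$. ∎

For an even mixture, $-m$ is also a global maximizer, so $\Gamma_N\ge h(m)-\hat h(m,-m)$. Theorem 2 thus follows from the next statement.

**Proposition 10.** *Under the assumptions of Theorem 2, there is $\eta>0$ such that $\hat h(m,-m)<E_1-\eta$ w.h.p.*

The idea is that a gate between $m$ and $-m$ must have points at least as high as itself at every distance. Near level $E_1$, this costs strictly more than merely being a saddle.

We use the following first-moment bound, proved in Appendix A.

**Lemma 11.** *Let $\mathcal O\subset\mathbb R^2$ be compact, and let $\kappa$ be continuous on $\mathcal O$. Suppose that events $\mathcal A(z)$ have probability at most $e^{-N(\kappa(E,\mu)-o(1))}$, uniformly over possible values $(E,\mu)\in\mathcal O$, conditionally on*
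$$h(z)=E,\qquad z\cdot\nabla h(z)=\mu,\qquad \nabla_{\rm sp}h(z)=0.\tag{11}$$
*If $\Theta_0<\kappa$ on $\mathcal O$, then w.h.p. no critical point $z$ with $(E,\mu)\in\mathcal O$ satisfies $\mathcal A(z)$. For the event that the spherical Hessian has a nonnegative eigenvalue, one may take $\kappa=J(\mu)$.*

*Proof of Proposition 10.*

**Step 1: the extremal saddles.** The semicircle potential is
$$\Omega_\xi(\mu)=\tfrac12\log\xi''-\tfrac12+\frac{\mu^2}{4\xi''}-J(|\mu|),$$
and $J$ is convex and $C^1$. The function $I(E,\mu)-\mu^2/(2(\xi'+\xi''))$ is convex, and $\xi'<\xi''$. So $\Theta_0$ and $\Theta_1$ are concave, and strictly concave in $\mu$. They have compact superlevel sets, and both equal $\frac12\log(\xi''/\xi')>0$ at the origin.

It follows that the set $\{E\ge E_1,\ \Theta_1\ge0\}$ is a single point $(E_1,\mu_1)$, at which $\Theta_1=0$.

Suppose that $\mu_1\le2\sqrt{\xi''}$. Then $J(\mu_1)=J'(\mu_1)=0$, so $\sup_\mu\Theta_0(E_1,\mu)=0$. By concavity, $\Theta_0<0$ whenever $E>E_1$. Lemma 11 with $\kappa=0$ then gives $E_0\le E_1$, contrary to assumption. Hence
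$$\mu_1=2\sqrt{\xi''}\cosh\theta\qquad\text{with }\theta>0 .$$

**Step 2: a nearby band.** Condition on (11). Consider the points $x=rz+\sqrt d\,\omega$, where $r=\sqrt{1-d}$ and $\omega\perp z$ is a unit vector. Gaussian conditioning gives $h(x)=\bar h(r)+d\cdot g(\omega)$, where
$$\bar h(r)=\alpha_0\xi(r)+\alpha_1r\xi'(r),\qquad \alpha_0+\alpha_1\xi'=E,\qquad \alpha_0\xi'+\alpha_1(\xi'+\xi'')=\mu .$$
The field $g$ is centered, with covariance $\nu_d(\omega\cdot\omega')/N$, where
$$d^2\nu_d(s)=N\operatorname{Var}\big(h(rz)\mid h(z),\,z\cdot\nabla h(z)\big)+\Big(\xi'(r^2)-\frac{\xi'(r)^2}{\xi'}\Big)ds+\xi_{r^2}(ds).$$
The first term is $O(d^4)$ by Taylor's formula.

Put $A=\xi'''+\xi''-(\xi'')^2/\xi'$. This is nonnegative by the Cauchy–Schwarz inequality with weights $p\gamma_p^2$. Expanding coefficientwise in $d$,
$$\nu_d(s)=\frac{\xi''}2s^2+d\Big[\frac A4s-\frac{\xi'''}2s^2+\frac{\xi'''}6s^3\Big]+O(d^2).\tag{12}$$

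Now take $(E,\mu)=(E_1,\mu_1)$. For a mixture that is not pure, $\alpha_1=\partial_\mu I$. Stationarity of $\Theta_1$ in $\mu$ then gives
$$\alpha_1=\Omega_\xi'(\mu_1)-J'(\mu_1)=\frac{\cosh\theta-2\sinh\theta}{\sqrt{\xi''}} .$$
For a pure model the linear system is degenerate, and we may choose this same value of $\alpha_1$.

We have $\bar h(1)=E_1$ and $\bar h'(1)=\mu_1$, and direct differentiation gives
$$\bar h''(1)-\mu_1=\frac{\xi'''-A}{\xi''}\,\mu_1+\alpha_1A .$$
The band reaches the level $E_1$ exactly when $\max g\ge U_d$, where
$$U_d=\frac{E_1-\bar h(r)}d=\frac{\mu_1}2-\frac d{8\sqrt{\xi''}}\big[2\xi'''\cosh\theta-A(\cosh\theta+2\sinh\theta)\big]+O(d^2).\tag{13}$$

**Step 3: the extra cost.** Apply Lemma 5 with $\kappa=0$ and
$$\ell=\frac{e^{-\theta}}{\sqrt{\xi''}},\qquad y=\frac{2\sinh\theta}{\sqrt{\xi''}} .$$
Since $\theta>0$, these are admissible for $\nu_d$ when $d$ is small. They satisfy $\ell(\ell+y)\xi''=1$. So (12) gives
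$$\begin{aligned}K_{\nu_d}(y,\ell)&=\sinh\theta\cosh\theta+\theta+\frac{dy}2\Big[y\Big(\frac A4-\frac{\xi'''}3\Big)+\ell\Big(\frac A4-\frac{\xi'''}2\Big)\Big]+O(d^2)\\&=\sinh\theta\cosh\theta+\theta+\frac{dy}{8\sqrt{\xi''}}\Big[Ae^\theta-\xi'''\Big(2\cosh\theta+\frac23\sinh\theta\Big)\Big]+O(d^2).\end{aligned}$$
Together with (13), this yields
$$yU_d-K_{\nu_d}(y,\ell)=J(\mu_1)+d\,\frac{\sinh^2\theta}{4\xi''}\Big(A+\frac23\xi'''\Big)+O(d^2).$$

The coefficient of $d$ is strictly positive. Fix $d>0$ so small that the left side exceeds $J(\mu_1)$.

The law of $g$ does not depend on $(E,\mu)$, and $\bar h(r)$ is linear in $(E,\mu)$. So there are $\tau>0$ and an open neighborhood $\mathcal U$ of $(E_1,\mu_1)$ such that, on its closure, $\Theta_1<\tau$ and
$$\mathbb P\Big(\max_{x\in\mathbb S,\ x\cdot z=r}h(x)\ge E\ \Big|\ (11)\Big)\le e^{-N(J(\mu)+\tau)} .$$
By Lemma 11, w.h.p. no critical point with $(E,\mu)\in\mathcal U$ has a point at overlap $r$ that is as high as itself.

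By Step 1, there is $\eta>0$ such that $\Theta_1<0$ on $\{E\ge E_1-\eta\}\setminus\mathcal U$. On $\mathcal D$, all values $(E,\mu)$ lie in $[-L,L]^2$. By Lemma 11 again, w.h.p. every critical point in this second region has a negative definite Hessian.

**Step 4: topology.** Suppose that $t=\hat h(m,-m)\ge E_1-\eta$. Let $\mathcal C$ be the component of $\{h\ge t\}$ containing $m$ and $-m$. By evenness, $\mathcal C=-\mathcal C$.

The set $\mathcal C$ contains a critical point $z$ with $h(z)=t$. Otherwise the ascending gradient flow would carry $\mathcal C$ to a compact connected subset of $\{h>t\}$ containing $\pm m$, contradicting the definition of $t$.

The Hessian at $z$ is not negative definite, since $z$ is not isolated in $\mathcal C$. Also, $\mathcal C$ is connected and contains $z$ and $-z$. So it contains a point $x$ with $x\cdot z=r$, and $h(x)\ge h(z)$. Step 3 excludes such a point $z$ w.h.p. ∎

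## 7. Connecting and separating wells: proof of Theorem 3

By Proposition 9, it suffices to bound $\Gamma_N$.

### 7.1. The upper bound

Fix $\varepsilon>0$. W.h.p., at every point $x$ of the unit ball, $\nabla^2h(x)$ has at least four eigenvalues above $2\sqrt{\xi''(|x|^2)}-\varepsilon$. This is Subag's observation [Su21]. At a fixed $x$, the Hessian restricted to $x^\perp$ is a scaled GOE matrix, so the failure probability is at most $e^{-cN^2}$ [BG97]. A net and the event $\mathcal D$ give uniformity in $x$.

Let $\delta=1/k$ and $q_j=j\delta$, and define
$$\Phi(x)=h(x)+\int_{|x|^2}^1\sqrt{\xi''}\,dt .$$
For $|x|^2=q_j<1$, let $\mathsf N(x)$ be the set of points $x+\sqrt\delta\,w$ such that
$$|w|=1,\qquad w\perp x,\qquad w\perp\nabla h(x),\qquad w^{\mathsf T}\nabla^2h(x)\,w\ge2\sqrt{\xi''(q_j)}-\varepsilon .$$

On $\{x,\nabla h(x)\}^\perp$, at least two eigenvalues exceed the stated level. Shrinking the components of $w$ along the eigenvectors below that level, and renormalizing, keeps $w$ admissible. Hence $\mathsf N(x)$ is nonempty, compact and connected.

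The graph of $\mathsf N$ is closed. A compact space that maps continuously onto a connected Hausdorff space with connected fibers is connected. So $\mathsf N$ sends compact connected sets to compact connected sets.

By Taylor's formula, one step of $\mathsf N$ decreases $\Phi$ by at most
$$\frac{\delta\varepsilon}2+L\delta^{3/2}+\delta\Big(\sqrt{\xi''(q_{j+1})}-\sqrt{\xi''(q_j)}\Big).$$
For small $\delta$, any sequence of steps therefore loses at most $\varepsilon$.

For $x\in\mathbb S$, put $\mathcal K_j=\mathsf N^{k-j}(\sqrt{q_j}\,x)\subset\mathbb S$. Then $\mathcal K_k=\{x\}$, and $\mathcal K_0$ does not depend on $x$.

Join $\mathsf N(\sqrt{q_j}\,x)$ to $\sqrt{q_{j+1}}\,x$ by an arc of length at most $C\sqrt\delta$ on the sphere of radius $\sqrt{q_{j+1}}$. Apply $\mathsf N^{k-j-1}$ to the union. The result is a connected set containing $\mathcal K_j\cup\mathcal K_{j+1}$. For small $\delta$, on this set,
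$$h\ge\Phi(\sqrt{q_j}\,x)-2\varepsilon .$$

Every $x$, including $m$, is thus joined to $\mathcal K_0$ above the level $\min_j\Phi(\sqrt{q_j}\,x)-2\varepsilon$. Since $h(m)\ge h(x)$, it follows that
$$\Gamma_N\le\max_j\Big[\max_{x\in\mathbb S}\big(h(x)-h(\sqrt{q_j}\,x)\big)-\int_{q_j}^1\sqrt{\xi''}\,dt\Big]+2\varepsilon .$$
The field $h(x)-h(\sqrt q\,x)$ has mixture $\xi^{[q]}$. By (3), $\limsup_N\Gamma_N\le\Gamma^+$. This proves (i).

### 7.2. The lower bound for large degrees

In this subsection all constants are absolute and distances are Euclidean. Choose $n\ge0$ so that the radii $r_j=4^{j-n}/2$ satisfy $\frac14p^{-1/2}<r_0\le p^{-1/2}$.

Consider a path on $\mathbb S$, stopped when it first reaches distance $r_j$ from its starting point $x$. It contains two such paths of scale $r_{j-1}$. One starts at $x$, and the other at the first point at distance $3r_{j-1}$ from $x$. These two paths are at distance at least $r_{j-1}$ from each other.

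Iterating, any path that reaches distance $1/2$ from its start contains $2^n$ points indexed by the leaves of a binary tree. Two points that split at scale $j$ are at distance between $r_{j-1}$ and $1$.

Round these points to a maximal $\varrho$-separated set, where $\varrho=P^{-1/2}/32$. The first point has at most $(C4^n\sqrt{P/p})^N$ possible roundings. Each of the $2^{n-j}$ splits at scale $j$ contributes at most $(C4^j\sqrt{P/p})^N$ choices. So the number of rounded tuples $(z_i)$ is at most
$$\exp\big(CN2^n\log(2P/p)\big).$$

Fix such a tuple, and let $y_i\in\mathbb S$ range over points within $\varrho$ of $z_i$. Two of these that split at scale $j$ have positive overlap and distance at least $r_{j-1}/2$. Since $\xi(t)\le t^p$ on $[0,1]$,
$$N\operatorname{Var}\Big(\sum_ih(y_i)\Big)\le2^n\Big(1+\sum_{j\ge1}2^{j-1}e^{-16^{j-1}/128}\Big)\le C2^n .$$

Also $N\,\mathbb E(h(x)-h(y))^2\le P|x-y|^2$. The Sudakov–Fernique inequality gives $\mathbb E\sup_{y_i}h(y_i)\le\sqrt P\varrho\le1$. By the Borell–TIS inequality,
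$$\mathbb P\Big(\sup\sum_ih(y_i)\ge2^n(1+s)\Big)\le e^{-cN2^ns^2}.$$

Take a union bound over tuples, and put $t_0=C_0\sqrt{\log(2P/p)}$ with $C_0$ large. W.h.p., no path in $\{h>t_0\}$ reaches distance $1/2$ from its start.

It remains to find two distant near-ground states. Proposition 7, with $b$ close to one, gives the first, namely $u_*/|u_*|\in V$. Typicality and (3) at $u=0$ give a second in $V^\perp$. These are orthogonal, so at least one of them, say $x$, has $\hat h(x,m)\le t_0$. Hence $\liminf_N\Gamma_N\ge E_0-t_0$, which proves (ii). ∎

## 8. Discussion and limitations

**What is and is not determined.** The lower and upper Arrhenius constants do not match in general, and we do not prove that $\Gamma_N$ converges. The gain $\eta$ in Theorem 2 is not explicit. The constant $E_\star$ is explicit, but we have compared it with $E_1$ only in examples. The improvement over [BK26] in its whole class rests on Theorem 2.

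**Scope.** The results concern the worst-case relaxation time, and they say nothing about a uniform start. Theorem 1 gives no exponential bound when the TAP profile is nonincreasing.

**Open problems.** The main question is the exact value of $\lim_N\Gamma_N$. A more limited one is whether $E_\star<E_1$ whenever $E_1<E_0$.

## Appendix A. Kac–Rice estimates

Let $g$ be as in Lemma 5. Fix a unit vector $z$, and put $\mu=z\cdot\nabla g(z)$. Differentiating the covariance shows that the following three objects are independent:

- the pair $(g(z),\mu)$, with covariance $\frac1N\begin{pmatrix}\nu&\nu'\\ \nu'&\nu'+\nu''\end{pmatrix}$;
- the tangential gradient, with covariance $\frac{\nu'}N\mathrm{Id}$;
- a GOE matrix $W$ with off-diagonal variance $1/N$, in terms of which the spherical Hessian is $\sqrt{\nu''}\,W-\mu\,\mathrm{Id}$.

The area of the sphere, multiplied by the density of the tangential gradient at zero, is $\exp N(\frac12-\frac12\log\nu'+o(1))$.

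By the Borell–TIS inequality, we may restrict to the event that $|g|$, $|\mu|$ and $\|W\|$ are at most $M$ everywhere on the sphere. The discarded probability is at most $e^{-c(M)N}$, where $c(M)\to\infty$ as $M\to\infty$.

The empirical spectral measure of $W$ lies in any fixed neighborhood of $\rho_{\rm sc}$, outside an event of probability $e^{-cN^2}$ [BG97]. Fix $\varepsilon>0$, choose a small enough neighborhood, and truncate the logarithm near its singularity. Off the exceptional event, uniformly in $|\mu|\le M$:

- the Hessian determinant has modulus at most $e^{N(\Omega_\nu(\mu)+\varepsilon)}$;
- a negative semidefinite Hessian forces $\mu\ge2\sqrt{\nu''}-\varepsilon$.

On the exceptional event the determinant is at most $e^{C_MN}$.

The Kac–Rice formula now bounds the expected number of critical points satisfying $\mathcal A(z)$, under the above restriction, by
$$e^{N(\frac12-\frac12\log\nu'+2\varepsilon)}\,\mathbb E\Big[e^{N\Omega_\nu(\mu)}\mathbf 1_{\mathcal A(z)}\mathbf 1_{|\mu|\le M}\ \Big|\ \nabla_{\rm sp}g(z)=0\Big]+e^{-c'N^2}.\tag{14}$$
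When only local maxima are counted, we may also insert the indicator of $\mu\ge2\sqrt{\nu''}-\varepsilon$.

*Proof of Lemma 5.* For $\mu\ge2\sqrt{\nu''}$,
$$\Omega_\nu(\mu)=\min_{0<\ell\le(\nu'')^{-1/2}}\Big[\mu\ell-\tfrac12\nu''\ell^2-\log\ell-1\Big].$$
Indeed, the minimum is attained at the smaller root of $\nu''\ell^2-\mu\ell+1=0$, where the bracket equals $\frac12\nu''\ell^2-\log\ell=\Omega_\nu(\mu)$.

Insert the resulting upper bound in (14). By continuity, the range $2\sqrt{\nu''}-\varepsilon\le\mu<2\sqrt{\nu''}$ adds an error in the exponent that vanishes as $\varepsilon\to0$. Next use $\mathbf 1_{g\ge U}\le e^{Ny(g-U)}$, the conditional bound $e^{-\kappa N}$, and
$$\frac1N\log\mathbb E\,e^{N(yg(z)+\ell\mu)}=\tfrac12\big[y^2\nu+2y\ell\nu'+\ell^2(\nu'+\nu'')\big].$$
The exponents add up to $K_\nu(y,\ell)-yU-\kappa$. Let $\varepsilon\to0$ and then $M\to\infty$. ∎

*Proof of Lemma 11.* Take $g=h$ in (14). The pair $(h(z),\mu)$ satisfies the Gaussian large deviation principle with rate $I$. So the expected count is at most
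$$\exp N\Big(\max_{\mathcal O}(\Theta_0-\kappa)+3\varepsilon\Big)+e^{-c'N^2},$$
and Markov's inequality applies.

A nonnegative Hessian eigenvalue means that $\sqrt{\xi''}\,\lambda_{\max}(W)\ge\mu$. By the large deviation principle for the top GOE eigenvalue [BDG01], this has probability at most $e^{-N(J(\mu)-o(1))}$. Monotonicity in $\mu$ and continuity of $J$ make the bound uniform on compact sets. ∎
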